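# Improving on the MLE without Changing the Margins in Poisson Decomposable Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shrinkage estimators are known to dominate the maximum likelihood estimator (MLE) of the means of a Poisson decomposable graphical model under normalized squared error loss. We determine when domination is possible without shrinking the total or the margins. Among estimators that reproduce the observed total, the MLE is admissible if and only if every component of the graph is complete. If every variable has at least four levels, it is admissible among estimators that reproduce all observed clique margins if and only if one clique contains all the minimal separators. A binary example shows that some condition on the levels is needed. We also give a family of models in which a dominating estimator keeps all clique margins and, at suitable values of the total mean, reduces the maximum risk from exponential to polynomial in the number of variables. Its maximum risk there is optimal in its class up to a constant factor.

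*Keywords and phrases*: admissibility, benchmarking, chordal graph, contingency table, likelihood equations, moment sequence, simplicial vertex.

## 1 Introduction

Let $\mathcal G$ be a chordal graph on $\Delta=\{1,\dots,J\}$ with set of maximal cliques $\mathcal C$. The variable $\delta$ has levels $0,\dots,I_\delta-1$, where $I_\delta\ge2$, and $\mathcal I$ is the set of cells. We observe independent counts

$$x(i)\sim \mathrm{Po}(\lambda(i)),\qquad \lambda(i)=\prod_{C\in\mathcal C}\theta_C(i_C),\qquad \theta_C(i_C)>0. \tag{1}$$

For $V\subset\Delta$ we write $x(i_V)$ for a marginal count and $x^+$ for the total, and similarly for other tables. An estimator $\hat\lambda$ is a nonnegative table depending on $x$. Its risk is

$$R(\lambda,\hat\lambda)=E\sum_{i\in\mathcal I}\frac{(\hat\lambda(i)-\lambda(i))^2}{\lambda(i)}. \tag{2}$$

Clevenson and Zidek [1] proved that the MLE $\hat\lambda^{ML}$ is inadmissible in the saturated model. Hara and Takemura extended this to multiplicative models [5] and to all decomposable models [6]. In [7] they found admissible Bayes estimators that dominate the MLE. Hamura [4] studied related estimators for stratified counts. These procedures shrink, so the fitted table need not add up to the observed total. Stoltenberg and Hjort [12] addressed this in the saturated model by adding a penalty on the total to the loss.

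Published tables are often required to agree exactly with observed totals, a requirement known as benchmarking [2]. Olkin and Sobel [10] showed that the unrestricted multinomial MLE is admissible under the analogue of (2) when estimates must sum to one. For ordinary squared error, Meeden, Geyer, Long and Funo [9] proved admissibility of the MLE in decomposable multinomial models. One might therefore expect the improvement in [7] to disappear once shrinkage is forbidden.

The purpose of this article is to find out how far that improvement survives. Define

$$\mathcal D_0=\{\hat\lambda:\hat\lambda^+=x^+\},\qquad \mathcal D_{\mathcal C}=\{\hat\lambda:\hat\lambda(i_C)=x(i_C)\text{ for all }C\in\mathcal C\text{ and }i_C\}.$$

Both classes contain the MLE. Members of $\mathcal D_{\mathcal C}$ solve all the likelihood equations, but need not factorize as in (1). Let $N$ be the set of non-simplicial vertices, that is, vertices having two nonadjacent neighbors. It is the union of the minimal separators. We prove the following.

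1. The MLE is admissible in $\mathcal D_0$ if and only if $N=\emptyset$.
2. If all $I_\delta\ge4$, the MLE is admissible in $\mathcal D_{\mathcal C}$ if and only if $N$ is complete (possibly empty).
3. The second statement fails for binary variables on the path with five vertices.
4. For certain unions of stars and a total mean of order $J$, the MLE has maximum risk at least $2^{J/3}$. It is dominated by a member of $\mathcal D_{\mathcal C}$ whose maximum risk at that total mean is polynomial in $J$, and by a member of $\mathcal D_0$ for which it is $O(J)$.

For $\mathcal D_{\mathcal C}$ with arbitrary numbers of levels, we prove admissibility when $N$ is complete and inadmissibility when two vertices of $N$ are at distance at least three. We do not classify all the remaining models with two or three levels.

Section 2 collects risk identities. Section 3 shows that the $N$-marginal of the MLE cannot be retained by any improvement. Section 4 constructs the improvements and gives the two characterizations. Section 5 treats the binary path, and Section 6 studies the size of the gain.

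## 2 Preliminary facts on the model and the risk

We recall standard facts from Lauritzen [8]; see also [7, Section 2]. Let $C_1,\dots,C_K$ be a perfect sequence of cliques. Put $S_1=\emptyset$, $S_k=C_k\cap(C_1\cup\dots\cup C_{k-1})$ and $R_k=C_k\setminus S_k$. Then $N=\bigcup_kS_k$. Write $I_V=\prod_{\delta\in V}I_\delta$.

Let $e_i$ be the vector of clique margins of a single count in cell $i$. The statistic $t=\sum_ix(i)e_i$ is sufficient. On its range $\mathcal T$ it has probability function

$$P_\lambda(t)=e^{-\lambda^+}Z(t)\theta^t,\qquad Z(t)=\frac{\prod_{k\ge2}\prod_{i_{S_k}}t(i_{S_k})!}{\prod_{k\ge1}\prod_{i_{C_k}}t(i_{C_k})!}, \tag{3}$$

where $\theta^t=\prod_C\prod_{i_C}\theta_C(i_C)^{t(i_C)}$. Set $Z=0$ off $\mathcal T$. The MLE is

$$u_t(i)=Z(t-e_i)/Z(t)=E[x(i)\mid t].$$

By the Rao–Blackwell inequality its risk is at most $|\mathcal I|$. Below, sums over $(t,i)$ are restricted to $u_t(i)>0$. The first lemma is a form of the shift identity in [6].

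**Lemma 2.1.** *Let $u+b\in\mathcal D_0$ be a function of $t$, with $b_t(i)=0$ whenever $u_t(i)=0$. Then*

$$R(\lambda,u+b)-R(\lambda,u)=\sum_{t,i}P_\lambda(t-e_i)\left\{2b_t(i)+\frac{b_t(i)^2}{u_t(i)}\right\}. \tag{4}$$

*Proof.* Expand the square, and use $\sum_ib_t(i)=0$ and $P_\lambda(t)u_t(i)/\lambda(i)=P_\lambda(t-e_i)$. □

**Lemma 2.2.** *Suppose that $\hat\lambda\in\mathcal D_0$ and $R(\lambda,\hat\lambda)\le R(\lambda,u)$ for all $\lambda$. Put $b_t=E[\hat\lambda\mid t]-u_t$.*

*(i) We have $|b_t(i)|\le t^+$, and $b_t(i)=0$ whenever $u_t(i)=0$.*

*(ii) Let $\pi$ be a finite measure with $\int\lambda^+d\pi<\infty$, and let $\phi(\tau)=\int P_\lambda(\tau)d\pi$. Then*

$$\sum_{t,i}\phi(t-e_i)\frac{b_t(i)^2}{u_t(i)}\le-2\sum_{t,i}\phi(t-e_i)b_t(i), \tag{5}$$

*and the right side converges absolutely.*

*(iii) If $b=0$, then $\hat\lambda=\hat\lambda^{ML}$.*

*Proof.* By strict convexity, $u+b$ has smaller risk than $\hat\lambda$ unless the two coincide. This gives (iii), and shows that $u+b$ has bounded risk.

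The bound in (i) follows from nonnegativity. If $u_t(i)=0$, then $t(i_C)=0$ for some $C$. As $\theta_C(i_C)\to0$, the probability $P_\lambda(t)$ stays away from zero while $\lambda(i)\to0$. Bounded risk therefore forces $b_t(i)=0$.

For (ii), integrate (4). Absolute convergence follows from (i) and $\sum_\tau(\tau^++1)\phi(\tau)<\infty$. □

## 3 A marginal table that every improvement must change

**Theorem 3.1.** *Suppose that $\hat\lambda$ has the same $N$-marginal as $\hat\lambda^{ML}$ for every $x$. If $R(\lambda,\hat\lambda)\le R(\lambda,\hat\lambda^{ML})$ for all $\lambda$, then $\hat\lambda=\hat\lambda^{ML}$. For $N=\emptyset$ the $N$-marginal means the total.*

*Proof.* We use a prior of the type introduced in [7]. Write $\lambda(i)=\lambda^+\prod_kp(i_{R_k}\mid i_{S_k})$. Let $\lambda^+$ be standard exponential and each conditional distribution uniform on its simplex, all independently. By (3) and the Dirichlet integral,

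$$\phi(\tau)\propto2^{-\tau^+}\prod_{k=1}^K\prod_{i_{S_k}}\frac{\tau(i_{S_k})!}{(\tau(i_{S_k})+I_{R_k}-1)!}.$$

For fixed $t$, therefore, $\phi(t-e_i)$ depends only on $i_N$ among the cells with $u_t(i)>0$. The $N$-marginal of $b_t$ is zero, so the right side of (5) vanishes. Since $\phi>0$ on $\mathcal T$, we obtain $b=0$. □

## 4 Improved estimators with prescribed margins

### 4.1 The characterizations

**Theorem 4.1.** *Let $\emptyset\ne U\subset N$. Assume one of the following.*

*(a) Distinct vertices of $U$ are at distance at least three, infinite distance being allowed.*

*(b) $U$ consists of two nonadjacent vertices, and all $I_\delta\ge4$.*

*Then for every sufficiently large $n$ there is an estimator with these properties:*

- *it equals the MLE unless $x^+=n$;*
- *it has the same $(\Delta\setminus\{v\})$-marginal as the MLE for each $v\in U$;*
- *its risk is strictly smaller than that of the MLE at every $\lambda$.*

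**Corollary 4.1.** *The MLE is admissible in $\mathcal D_0$ if and only if every connected component of $\mathcal G$ is complete.*

*Proof.* The condition says that $N=\emptyset$. Apply Theorem 3.1, and Theorem 4.1(a) with $|U|=1$. □

**Corollary 4.2.** *If $N$ is complete, the MLE is admissible in $\mathcal D_{\mathcal C}$. The converse holds if all $I_\delta\ge4$. For any numbers of levels, the MLE is inadmissible in $\mathcal D_{\mathcal C}$ if two vertices of $N$ are at distance at least three.*

*Proof.* A complete $N$ lies in a clique, so Theorem 3.1 applies. For inadmissibility use Theorem 4.1 with $|U|=2$. Every clique omits a vertex of $U$, so its margin is preserved. □

**Remark 4.1.** Given $x^+=n$, the table is multinomial. Changing an estimator within $\mathcal D_0$ only on $\{x^+=n\}$ changes its risk by a positive multiple of the change in $E\sum_i(\hat p(i)-p(i))^2/p(i)$, where $\hat p=\hat\lambda/n$ and $p=\lambda/\lambda^+$. Thus the admissibility statements hold under multinomial sampling for every $n$, and the inadmissibility statements hold for every large $n$. In particular, among decomposable models, the admissibility theorem of [10] extends for all $n$ exactly to the disjoint unions of complete graphs.

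### 4.2 A general construction

The proof of Theorem 4.1 rests on the following elementary identity.

**Lemma 4.1.** *Let $(\gamma_0,\dots,\gamma_4)=(38,-30,17,-6,1)$. Then*

$$\sum_{k=0}^4(k+1)^2\gamma_k=0,\qquad F(y):=\sum_{k=0}^4\gamma_k\frac{y^k}{k!}=\frac{(y^2-12y+30)^2+12}{24}>0.$$

Both identities are checked by expansion. They show that $(k+1)^2k!$ is not a moment sequence. Connections between moment problems and admissibility are classical; see for example [11]. Here the factor $(k+1)^2$ will count the possible pairs of margins of a $2\times2$ table with total $k$.

In this subsection $U$ is a nonempty set of pairwise nonadjacent vertices. We assume that each $v\in U$ lies in exactly two cliques, of the form $T_v\cup\{y_v\}$ and $T_v\cup\{z_v\}$ with $v\in T_v$. By the running intersection property, exactly one $S_k$ contains $v$, and it equals $T_v$. A cell $j$ is a *base cell* if $j_v=0$ for all $v\in U$.

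A *block* $g$ at $v$ consists of

- a marginal cell $s_g$ on $T_v$ whose $v$-coordinate $l_g$ is nonzero;
- two levels of $y_v$ and two levels of $z_v$.

Its four *contexts* are the marginal cells on the neighbors of $v$ that agree with $s_g$ and use these levels.

A family $\mathcal F$ of blocks is *unavoidable* if it satisfies two conditions.

1. Distinct blocks at the same vertex have distinct $s_g$.
2. However one context is selected from each block, there is a base cell which, for every $v\in U$, agrees with the selected context of some block at $v$.

**Proposition 4.1.** *If an unavoidable family exists, the conclusion of Theorem 4.1 holds.*

*Proof.* **Step 1: a signed measure on the sufficient statistics.** Let $c$ be a context of a block $g$ at $v$. Take a cell $i$ that agrees with $c$ and has $i_v=0$, and change $i_v$ to $l_g$ to obtain $i'$. The vector $d_{g,c}=e_{i'}-e_i$ does not depend on the choice of $i$.

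Let $\Omega$ be the set of pairs (row sums, column sums) of nonnegative integer $2\times2$ tables with total at most four. Write $|\omega|$ for the total. For $\omega\in\Omega$ put

$$d_g(\omega)=\sum_cw_cd_{g,c},$$

where $w$ is any table with margins $\omega$. This is well defined because no clique contains both $y_v$ and $z_v$.

Spread $n-1$ counts as evenly as possible over the base cells, and let $\tau_0$ be their clique margins. For $\boldsymbol\omega\in\Omega^{\mathcal F}$ put $\tau(\boldsymbol\omega)=\tau_0+\sum_gd_g(\omega_g)$. This moves a bounded number of counts out of base cells, so $\tau(\boldsymbol\omega)\in\mathcal T$ for large $n$. With $\delta_\tau$ denoting a unit mass, define

$$\Gamma=\sum_{\boldsymbol\omega}\Big(\prod_g\gamma_{|\omega_g|}\Big)\delta_{\tau(\boldsymbol\omega)}.$$

**Step 2: realizing $\Gamma$ by a perturbation.** We find tables $b_t$ that sum to zero along each coordinate $v\in U$, vanish unless $t-e_i$ is one of the $\tau(\boldsymbol\omega)$, and satisfy

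$$\sum_{t,i}b_t(i)\delta_{t-e_i}=\Gamma. \tag{6}$$

By Lemma 4.1, the measure $\sum_{\omega\in\Omega}\gamma_{|\omega|}\delta_\omega$ has total mass zero. Every $\omega$ is reached from zero by adding one count at a time. Hence this measure is a linear combination of differences $\delta_{\omega'}-\delta_\omega$, where $\omega'\in\Omega$ results from $\omega$ by adding a count in one context.

Substitute this representation for each block and multiply out. Each resulting term selects one context from each block. Choose a base cell $j$ and blocks $g_v$, $v\in U$, as in the definition of unavoidability. Let $d_v$ be the vector $d_{g_v,c}$ for the selected context of $g_v$. Expand the differences belonging to all other blocks. Then $\Gamma$ becomes a linear combination of measures

$$\sum_{V\subset U}(-1)^{|V|}\delta_{\tau-\sum_{v\in V}d_v}, \tag{7}$$

all of whose atoms are among the $\tau(\boldsymbol\omega)$.

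Let $j^V$ result from $j$ by setting coordinate $v$ to $l_{g_v}$ for each $v\in V$. No clique contains two vertices of $U$, so $e_{j^V}=e_j+\sum_{v\in V}d_v$. For $t=\tau+e_j$, the table with entries $(-1)^{|V|}$ at the cells $j^V$ therefore produces (7). It sums to zero along each $v\in U$. For $|U|=2$ it is a primitive move in the sense of Dobra [3]. The corresponding linear combination of these tables gives (6).

**Step 3: positivity.** We claim that there is $c_1>0$ such that, for large $n$ and all $\lambda$,

$$\sum_\tau\Gamma(\tau)P_\lambda(\tau)\ge c_1\sum_{\boldsymbol\omega}P_\lambda(\tau(\boldsymbol\omega)). \tag{8}$$

Every clique or separator count of $\tau_0$ is either zero or tends to infinity with $n$. For an integer combination $d$ of the $e_i$, define

$$\chi(d)=\theta^d\,\frac{\prod_{k\ge2}\prod'_{i_{S_k}}\tau_0(i_{S_k})^{d(i_{S_k})}}{\prod_{k\ge1}\prod'_{i_{C_k}}\tau_0(i_{C_k})^{d(i_{C_k})}},$$

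where the primes restrict to positive counts of $\tau_0$. Then $\chi>0$ and $\chi(d+d')=\chi(d)\chi(d')$.

Consider the marginal cells where $\tau_0$ is zero. There the counts of $\tau(\boldsymbol\omega)$ are zero, or are the row sums, column sums and totals of the $\omega_g$. Distinct blocks occupy distinct such cells. The contribution of a block to (3) is thus

$$Z_0(\omega)=\frac{|\omega|!}{\prod(\text{row sums})!\,\prod(\text{column sums})!}=\sum_{w\text{ with margins }\omega}\ \prod_c\frac1{w_c!}.$$

For the other cells use $(a+d)!/a!=a^d(1+o(1))$ as $a\to\infty$. This gives

$$\frac{P_\lambda(\tau(\boldsymbol\omega))}{P_\lambda(\tau_0)}=(1+o(1))\prod_gZ_0(\omega_g)\chi(d_g(\omega_g)). \tag{9}$$

The error comes only from factorials, so it does not depend on $\lambda$.

Put $Y_g=\sum_c\chi(d_{g,c})$ and $H(y)=\sum_{k\le4}y^k/k!$. By the multinomial theorem,

$$\sum_{|\omega|=k}Z_0(\omega)\chi(d_g(\omega))=Y_g^k/k!.$$

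After division by $P_\lambda(\tau_0)$, the two sums in (8) are therefore

$$\prod_gF(Y_g)+o(1)\prod_gH(Y_g)\qquad\text{and}\qquad(1+o(1))\prod_gH(Y_g),$$

uniformly in $\lambda$. Lemma 4.1 gives $\inf_{y\ge0}F(y)/H(y)>0$, and (8) follows.

**Step 4: domination.** Fix a large $n$. Only finitely many $b_t(i)$ are nonzero, and each of them has $t^+=n$ and $u_t(i)>0$. Hence $u-\varepsilon b\ge0$ for small $\varepsilon>0$. By (4), (6) and (8), there is $c_2<\infty$, independent of $\lambda$, such that

$$R(\lambda,u-\varepsilon b)-R(\lambda,u)\le(-2c_1\varepsilon+c_2\varepsilon^2)\sum_{\boldsymbol\omega}P_\lambda(\tau(\boldsymbol\omega)).$$

This is negative for small $\varepsilon$. □

### 4.3 Proof of Theorem 4.1

It suffices to prove the assertion for an induced subgraph $\mathcal G(W)$ with $W\supset U$. Indeed, consider the cells whose coordinates outside $W$ are zero. Their means follow the model of $\mathcal G(W)$. For data supported on these cells, the two models have equivalent sufficient statistics and hence the same MLE. Modify the MLE only for such data. The risk difference is that for $\mathcal G(W)$, multiplied by the positive probability that all other cells are empty.

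**Case (a).** For $v\in U$ choose nonadjacent neighbors $y_v,z_v$, and let $W=\bigcup_v\{v,y_v,z_v\}$. These triples are disjoint, and $T_v=\{v\}$ in $\mathcal G(W)$. Take one block at each $v$. Contexts at different vertices concern disjoint sets of variables, so the family is unavoidable.

**Case (b).** Let $U=\{v,v'\}$, and let $D$ be the set of their common neighbors. It is complete, since otherwise there is a chordless four-cycle. Choose nonadjacent neighbors $y,z$ of $v$ and $y',z'$ of $v'$, labeled so that $y,y'\notin D$. If possible, choose them with $z=z'$.

Suppose that this is impossible and $z'\in D$. Then $z'$ is adjacent to both $y$ and $z$. Otherwise a nonneighbor of $z'$ among $y,z$ lies outside $D$, and together with $z'$ it is a permissible pair for $v$. The symmetric statement holds for $z$.

Put $W=\{v,y,z,v',y',z'\}$. In $\mathcal G(W)$ the vertex $v$ lies in exactly the cliques $T_v\cup\{y\}$ and $T_v\cup\{z\}$. Here $T_v=\{v,z'\}$ if $z'\in D\setminus\{z\}$, and $T_v=\{v\}$ otherwise. The same description applies to $v'$.

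For each $l\in\{1,2,3\}$, take a block at $v$ with $v$-level $l$, with $y$-levels $\{0,1\}$, and with $z$-levels $\{1,2,3\}\setminus\{l\}$. If $z'\in T_v$, do this for each of the levels $1,2,3$ of $z'$. Define blocks at $v'$ symmetrically. The cells $s_g$ at each vertex are distinct.

Select a context from every block. Let $X=\{1,2,3\}^{\{z,z'\}}$, which has three or nine points. Call a point of $X$ *good for $v$* if it agrees with a selected context at $v$ on their common coordinates.

On each line of $X$ in direction $z$, every pair of points contains a good point, because some block uses that pair. Thus at least two thirds of $X$ is good for $v$. The same holds for $v'$, so some point is good for both. The two corresponding contexts agree on their common variables, which lie in $\{z,z'\}$. They therefore extend to a base cell, and Proposition 4.1 applies. □

## 5 The role of the number of levels

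For the path $1-2-3-4-5$ the set $N=\{2,3,4\}$ is not complete. With four levels per variable, the MLE is thus inadmissible in $\mathcal D_{\mathcal C}$. With two levels the answer is reversed.

**Theorem 5.1.** *For the path on five binary variables, the MLE is admissible in $\mathcal D_{\mathcal C}$.*

*Proof.* Suppose that $\hat\lambda\in\mathcal D_{\mathcal C}$ is at least as good as the MLE, and take $b$ from Lemma 2.2. We use a limiting Bayes argument in the spirit of [9]. Subscripts on $\tau$ indicate marginal tables.

Fix $0<\varepsilon\le1$. Let each vector $\theta_{12}(\cdot,l)$ and $\theta_{45}(l,\cdot)$ be uniform on its simplex. Give $\theta_{23}$ a finite measure whose moment of order $\tau_{23}$ is

$$\prod_{l=0}^1\frac{\tau_{23}(l,0)!\ \Gamma(\tau_{23}(l,1)+\varepsilon)\ (\tau_2(l)+1+\varepsilon)}{(\tau_3(l)+4)!}, \tag{10}$$

where $\Gamma$ now denotes the gamma function. Such a measure exists. Indeed,

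$$a!\,\Gamma(k+\varepsilon)(a+k+1+\varepsilon)=\Gamma(a+2)\Gamma(k+\varepsilon)+\Gamma(a+1)\Gamma(k+1+\varepsilon),$$

so (10) is a sum of four terms. Each term is a positive multiple of the moments of two independent columns $\theta_{23}(\cdot,l)$. Each column consists of the first two coordinates of a Dirichlet$(\alpha_0,\alpha_1,5-\alpha_0-\alpha_1)$ vector with $0<\alpha_0,\alpha_1\le2$.

Use the mirror image of this measure for $\theta_{34}$, but interchange the two levels of variable 3. Take the product measure, under which $\lambda^+\le2$, and multiply it by $e^{\lambda^+}$. From (3) we obtain

$$\phi(\tau)=\psi(\tau)\prod_{\delta\in\{2,4\}}\prod_{l=0}^1\Big(1+\frac{\varepsilon}{\tau_\delta(l)+1}\Big),$$

$$\psi(\tau)=\prod_{l=0}^1\frac{\tau_3(l)!}{\{(\tau_3(l)+4)!\}^2}\cdot\frac{\Gamma(\tau_{23}(l,1)+\varepsilon)}{\tau_{23}(l,1)!}\cdot\frac{\Gamma(\tau_{34}(0,l)+\varepsilon)}{\tau_{34}(0,l)!}.$$

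Fix $t$ and consider cells with $u_t(i)>0$. When $i_3=1$, the value $\psi(t-e_i)$ depends only on $i_2$. When $i_3=0$, it depends only on $i_4$. Since $b_t$ has zero clique margins, $\sum_i\psi(t-e_i)b_t(i)=0$. Also $0\le\phi-\psi\le15\varepsilon\psi$. Thus (5) yields

$$\sum_{t,i}\psi(t-e_i)\frac{b_t(i)^2}{u_t(i)}\le30\varepsilon\sum_{t,i}\psi(t-e_i)|b_t(i)|. \tag{11}$$

Let $\nu(\tau)$ be the number of zeros among the four counts $\tau_{23}(l,1)$ and $\tau_{34}(0,l)$. Suppose that $b\ne0$, and let $\nu^*$ be the largest $\nu(t-e_i)$ with $b_t(i)\ne0$. As $\varepsilon\to0$, the left side of (11) is at least a positive constant times $\varepsilon^{-\nu^*}$. On the other hand,

$$\psi(\tau)\le\varepsilon^{-\nu(\tau)}\big/\{\tau_3(0)!\,\tau_3(1)!\}.$$

We have $|b_t(i)|\le t^+$, and the number of $\tau$ with a given total grows polynomially. Hence the right side of (11) is $O(\varepsilon^{1-\nu^*})$, a contradiction. □

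## 6 The size of the improvement

The gain obtained in Section 4 may be very small. We now show that the gain under the same constraints can be exponentially large.

Let $\mathcal G$ be the disjoint union of $m$ stars with $r$ leaves each, and let all variables be binary. Then $J=m(r+1)$, and the model has dimension $1+m(2r+1)$. Write

$$\bar R_\mu(\hat\lambda)=\sup\{R(\lambda,\hat\lambda):\lambda^+=\mu\}.$$

**Theorem 6.1.** *There is an absolute constant $c_0\ge10$ such that the following holds for $m\ge2$ and $r\ge c_0\log m$.*

*(i) There are $\tilde\lambda\in\mathcal D_0$ and $\lambda^*\in\mathcal D_{\mathcal C}$, each with strictly smaller risk than the MLE at every $\lambda$, such that for all $\mu\ge6mr$,*

$$\bar R_\mu(\tilde\lambda)\le c_0mr,\qquad\bar R_\mu(\lambda^*)\le c_0m2^r.$$

*(ii) For all $\mu>0$,*

$$\inf_{\hat\lambda\in\mathcal D_{\mathcal C}}\bar R_\mu(\hat\lambda)\ge m2^r,\qquad\bar R_\mu(\hat\lambda^{ML})\ge(\mu+1)\Big(1+\frac{2^r}{\mu+1}\Big)^m-\mu.$$

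Take $r=\lceil c_0\log m\rceil$ and $\mu=6mr$. For large $m$ we have $2^r/(\mu+1)\ge2^{r/2}$, so the maximum risk of the MLE is at least $2^{J/3}$. That of $\lambda^*$ is polynomial in $J$, and that of $\tilde\lambda$ is $O(J)$.

To prepare the proof, consider one star under multinomial sampling with size $n\ge2mr$ and cell probabilities $p(i)$. For random tables put

$$\langle a,a'\rangle=E\sum_ia(i)a'(i)/p(i),\qquad\|a\|^2=\langle a,a\rangle.$$

Let $x_s$ and $p_s$ be the count and the probability of level $s$ of the center. Let $\hat q_s$ be the product of the empirical conditional distributions of the leaves given $s$. For a function $f$ with $f(0)=0$, let $[f]$ be the table whose slice $s$ is $f(x_s)\hat q_s/n$. The MLE $\hat p$ corresponds to $f(k)=k$.

Put $\rho(y)=(1+1/y)^r$ and $\kappa(y)=y\rho(y)$. Given the center counts, the leaves are independent, and each contributes a factor $1+1/x_s$ to the inner product. Hence

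$$\langle[f],[f']\rangle=\sum_s\frac{E[f(x_s)f'(x_s)\rho(x_s);\,x_s>0]}{n^2p_s}=\frac1n\sum_sE\,\frac{f(y_s)f'(y_s)\rho(y_s)}{y_s}, \tag{12}$$

where $y_s\sim1+\mathrm{Bin}(n-1,p_s)$.

Set $h=\lfloor r/8\rfloor$, $\ell=2h+1$, $\eta=1/(10m)$ and $\zeta=\rho(n-\ell)/\rho(\ell+1)\le1$. Define

$$g(k)=\begin{cases}k,&0\le k\le h,\\ h2^{h-k},&h<k\le2h,\\ \eta,&k=\ell,\\ -\eta\zeta,&k=\ell+1,\\ 0,&k>\ell+1,\end{cases}$$

and put $f(k)=g(k)-g(n-k)$, $b=[f]$ and $\tilde p=\hat p-b$. Thus $\tilde p$ transfers $g(k)$ counts from a slice with a small count $k$ to the other slice. Write

$$A=\|\tilde p\|^2,\qquad B=\langle\tilde p,b\rangle,\qquad G=\|\hat p\|^2-A.$$

**Lemma 6.1.** *If $c_0$ is large enough, then $\tilde p$ is a probability table and $b\ge-\tilde p/m$. Moreover, for every $p$ and an absolute constant $c$,*

$$1\le A\le1+\frac{cr}n,\qquad|B|\le\frac{cr}n,\qquad0<G\le\frac{2^{r+1}}n,\qquad|B|\le\frac23G.$$

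*Proof.* We may assume that $r$ is large. Then $r/5\le\ell\le r/3-2$, $\rho(k)\ge50$ for $1\le k\le2h$, and $\rho(n-k)\le2$ for $k\le\ell+1$.

Since $f(k)+f(n-k)=0$ and $f(k)\le k$, the table $\tilde p$ is a probability table. The function $f$ is negative only at $\ell+1$, where $|f|\le1/m$, and at points $k\ge n/2$, where $|f|\le r\le k/m$. Hence $b\ge-\tilde p/m$.

For $y\le h$ we have $y-f(y)=0$. For integers $y>h$ we have $|f(y)|\le r/8\le y$ and $\rho(y)\le e^{r/y}=1+O(r/y)$. Thus, uniformly in $y$,

$$\frac{(y-f(y))^2\rho(y)}y\le y+O(r),\qquad\frac{|(y-f(y))f(y)|\rho(y)}y=O(r).$$

Also $\kappa(y)\le y+2^r-1$ for $y\ge1$, and $E(y_0+y_1)=n+1$. The Cauchy–Schwarz inequality gives $A\ge1$. Now (12) gives the first two bounds and the upper bound on $G$.

For the remaining assertions we prove

$$\|b\|^2<\tfrac75\langle\hat p,b\rangle. \tag{13}$$

Write $\beta_k=\Pr(\mathrm{Bin}(n-1,p_s)=k)$. By (12), the quantity $n(\frac75\langle\hat p,b\rangle-\|b\|^2)$ is the sum over $s=0,1$ of

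$$\sum_{k=1}^{\ell+1}g(k)\left\{\rho(k)\Big(\frac75-\frac{g(k)}k\Big)\beta_{k-1}-\rho(n-k)\Big(\frac75+\frac{g(k)}{n-k}\Big)\beta_k\right\}. \tag{14}$$

A term with $k\le2h$ is at least $20g(k)\beta_{k-1}-5g(k)\beta_k$. Since $g(k+1)\ge g(k)/2$ for $k<2h$, these terms sum to at least $-5h2^{-h}\beta_{\ell-1}$.

Put

$$X_-=\rho(\ell)\beta_{\ell-1},\qquad X_0=\rho(n-\ell)\beta_\ell,\qquad X_+=\zeta\rho(n-\ell-1)\beta_{\ell+1}.$$

The last two terms of (14) sum to at least

$$\tfrac75\eta(X_--2X_0+X_+)-\frac{\eta^2}\ell(X_-+2X_0+X_+). \tag{15}$$

The derivative $(\log\kappa)'(y)=y^{-1}\{1-r/(y+1)\}$ is at most $-6/r$ on $[\ell,\ell+1]$ and at most $1/r$ on $[n-\ell-1,n-\ell]$. Therefore

$$\frac{X_0^2}{X_-X_+}=\frac{\kappa(\ell+1)\,\kappa(n-\ell)}{\kappa(\ell)\,\kappa(n-\ell-1)}\le e^{-5/r},$$

and so $2X_0\le(1-1/r)(X_-+X_+)$. It follows that (15) is at least

$$\frac{\frac75\eta-10\eta^2}r(X_-+X_+)\ge\frac{\beta_{\ell-1}}{25mr}.$$

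For large $c_0$ we have $2^h>125mrh$. Then (14) is positive, which proves (13).

Put $a=\langle\hat p,b\rangle>0$. Then $G=2a-\|b\|^2>\frac35a$ and $B=a-\|b\|^2$. If $B\ge0$, then $B\le G/2$. If $B<0$, then $|B|<\frac25a<\frac23G$. □

*Proof of Theorem 6.1.* (i) Use the MLE when $x^+<2mr$. Given $x^+=n\ge2mr$, the marginal tables of the stars are independent. Apply Lemma 6.1 to each star, and set

$$\tilde\lambda=n\bigotimes_j\tilde p_j,\qquad\lambda^*=n\Big\{\bigotimes_j\tilde p_j+\sum_jb_j\otimes\bigotimes_{l\ne j}\tilde p_l\Big\}.$$

The inequality $b_j\ge-\tilde p_j/m$ gives $\lambda^*\ge0$. Each $b_j$ has total zero, so the marginal of $\lambda^*$ on star $j$ is $n\hat p_j$. Thus $\lambda^*\in\mathcal D_{\mathcal C}$, and clearly $\tilde\lambda\in\mathcal D_0$.

Using the same norm for the full table, independence gives

$$\|\hat\lambda^{ML}/n\|^2=\prod_j(A_j+G_j),\qquad\|\tilde\lambda/n\|^2=\prod_jA_j,$$

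$$\|\lambda^*/n\|^2=\prod_jA_j\cdot\Big\{1+\sum_j\frac{G_j}{A_j}+\sum_{j<l}\frac{2B_jB_l}{A_jA_l}\Big\}.$$

Since $G_j>0$ and $2B_jB_l\le\frac89G_jG_l$, the last two quantities are strictly smaller than the first.

For any $\hat\lambda\in\mathcal D_0$, let $Q_n$ be $\|\hat\lambda/n\|^2$ at sample size $n$. With $\lambda^+=\mu$ and $M\sim1+\mathrm{Po}(\mu)$, the Poisson shift identity gives

$$R(\lambda,\hat\lambda)=E[MQ_M]-\mu=1+E[M(Q_M-1)]. \tag{16}$$

This proves strict domination. For $n\ge2mr$, Lemma 6.1 shows that $n(Q_n-1)$ is $O(mr)$ for $\tilde\lambda$. For $\lambda^*$ it is

$$O(mr+m2^r+m^2r^2/n)=O(m2^r).$$

The implied constants do not depend on $c_0$ once it is large. For $n<2mr$, the Rao–Blackwell inequality gives $n(Q_n-1)\le|\mathcal I|\le4^{mr}$. Markov's inequality applied to $2^{-(M-1)}$ gives $\Pr(M<2mr)\le4^{mr}e^{-\mu/2}$. When $\mu\ge6mr$, these sample sizes therefore contribute at most one to (16). This proves (i).

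(ii) Let every center take level 1 with probability $\varepsilon\to0$, and let the leaves be uniform and independent of the centers. Let $E_j$ be the event that exactly one observation has center $j$ at level 1, and no observation has any other center at level 1. These events are disjoint, and $\Pr(E_j)\sim\varepsilon\mu$.

On $E_j$, nonnegativity and the clique margins force a member of $\mathcal D_{\mathcal C}$ to assign mass one to the marginal cell of star $j$ containing that observation. This cell has mean $\varepsilon\mu2^{-r}$. By the Cauchy–Schwarz inequality, the loss is at least

$$\frac{(1-\varepsilon\mu2^{-r})^2}{\varepsilon\mu2^{-r}}.$$

Summing the contributions of the $E_j$ and letting $\varepsilon\to0$ gives the first bound.

In the same limit, (12) gives $\|\hat p_j\|^2\to\{\kappa(1)+\kappa(n)\}/n\ge1+2^r/n$; formula (12) holds for every $n\ge1$. By (16) and Fatou's lemma,

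$$\bar R_\mu(\hat\lambda^{ML})\ge E\big[M(1+2^r/M)^m\big]-\mu.$$

The function of $M$ is convex, and Jensen's inequality gives the second bound. □
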